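# Hierarchical Fusion for Label Costs with Metric Smoothness: Matching Bounds up to a Constant in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one can approximate the standard energy for spatially coherent multi-model estimation: data costs, a metric smoothness term, and a cost for each model used. With non-negative data costs, either regularizer alone admits a logarithmic approximation. Together they do not. Suppose there are $k$ models and $n\le k$ observations, and the smoothness metric has aspect ratio at most $\Delta$, where $\log k\le\Delta\le 2^{(\log k)^{2-\varepsilon}}$ for a fixed $\varepsilon>0$. Then the best ratio achievable in randomized polynomial time is $\exp\big(\Theta(\sqrt{\log\Delta\,\log\log k})\big)$, assuming NP has no randomized quasi-polynomial algorithms. The upper bound comes from a hierarchical fusion algorithm guided by a linear program. Under the same assumption, the threshold is $\exp\big(\Theta(\sqrt{\log k\,\log\log k})\big)$ even for smoothness $|a-b|$ on a weighted chain with equal model costs. In that setting every polylogarithmic ratio is NP-hard.

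## 1 Introduction

This paper concerns an energy that is widely used for fitting several models to one data set. The energy $E$ asks that each observation be explained well, that few models be used, and that neighbouring observations receive similar models [2, 3, 4]. Delong, Veksler and Boykov [1] studied the first two requirements, which form a facility location problem, and showed how to *fuse* two solutions by solving a vertex-cover problem. The third requirement is what α-expansion [5] and fusion moves [6] were designed for. Each pair of terms has a logarithmic approximation. For all three together, the known guarantees are polynomial in the number of models or in the aspect ratio of the smoothness metric, while the known hardness is only logarithmic. We close this gap up to a constant in the exponent.

The key observation is that a metric organizes the models into a hierarchy, and label costs make every level of that hierarchy expensive. A coherent group of observations must commit to a family of similar models, and the price of that family is itself the optimum of a covering problem. We show that each level costs a polylogarithmic factor. An algorithm can use fewer levels, but then it distorts the metric: with $h$ levels and aspect ratio $\Delta$, the distortion is about $\Delta^{1/h}$.

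Balancing the two losses gives our algorithm. For $n$ observations, $k$ models and non-negative data costs, its ratio is
$$O(\log nk)\cdot\exp\big(O(\sqrt{\log\Delta\,\log\log nk})\big)$$
for every metric (Corollary 1). The data term is in fact preserved with factor exactly 1, so the underlying guarantee also applies to negative log-likelihoods of either sign (Theorem 2).

We then show that this trade-off is unavoidable, unless NP has randomized quasi-polynomial algorithms. For $n\le k$, the bound is optimal up to the constant in the exponent throughout the range $\log k\le\Delta\le2^{(\log k)^{2-\varepsilon}}$ (Theorem 6). It is optimal in the same sense for the linear smoothness term $|a-b|$ on a weighted chain (Theorem 5). Without label costs, that case is solved exactly by dynamic programming. The lower bounds apply to every polynomial-time method, whatever moves or proposals it uses.

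Section 2 defines $E$ and reviews what is known about minimizing it. Section 3 gives the fusion algorithm and its analysis. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Multi-model Objective $E$

Let $\mathcal I$ be a set of $n$ observations and $\mathcal M$ a finite set of $k\ge2$ candidate models, or *labels*. A labeling $\boldsymbol l=(l_i)_{i\in\mathcal I}$ uses the set of labels $\mathcal M(\boldsymbol l)$ and has energy
$$E(\boldsymbol l)=\underbrace{\sum_{i\in\mathcal I}D_i(l_i)}_{E_D(\boldsymbol l)}+\underbrace{\sum_{\{i,j\}\in\mathcal N}w_{ij}V(l_i,l_j)}_{E_V(\boldsymbol l)}+\underbrace{\sum_{m\in\mathcal M(\boldsymbol l)}L(m)}_{E_L(\boldsymbol l)}.\tag{1}$$
Here $\mathcal N$ is a neighbourhood graph with weights $w_{ij}\ge0$, the label costs satisfy $L(m)\ge0$, and $V$ is a metric on $\mathcal M$. All costs are rational and given explicitly. Setting $w=0$ gives the objective of [1].

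The *aspect ratio* $\Delta$ is the largest value of $V$ divided by its smallest non-zero value. The Potts model has $\Delta=1$, and the linear model $V(a,b)=|a-b|$ on $k$ consecutive integers has $\Delta=k-1$.

When we speak of an approximation *ratio* we assume $D_i\ge0$. A randomized algorithm has ratio $\gamma$ if its expected energy is at most $\gamma\min E$. We write $\log$ for the binary logarithm.

**Related Work on Minimizing $E$.** Without smoothness, the greedy algorithm has ratio $O(\log n)$ [7], and this is optimal [8, 9]. Without label costs, (1) is *metric labeling*. That problem has an $O(\log k)$-approximation [10, 11] and hardness $\Omega((\log k)^{1/2-\varepsilon})$ unless NP has quasi-polynomial algorithms [12]. For linear smoothness it is solved exactly by a minimum cut [13]. Non-metric pairwise terms can be far harder [14], and we do not use them.

Delong *et al.* [2] extended α-expansion to (1). Their bound has a multiplicative factor linear in $\Delta$ and an additive term that depends on the label costs of the instance. Hierarchical fusion was introduced for metric labeling by Kumar and Koller [15] and extended to label costs in [16], where the guarantee again depends on those costs. For Potts smoothness, Chekuri and Ene [17] obtain ratio $O(\log n)$, which gives $O(\Delta\log n)$ for a general metric. We know of no earlier ratio for (1) that is subpolynomial for linear smoothness, and of no superlogarithmic lower bound.

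We borrow several ideas.

1. Rounding a linear program along a random hierarchy is due to Kleinberg and Tardos [10], and Lemma 1 is essentially their analysis. We add a bound on how many labels this rounding uses (Lemma 2), and we trade depth against distortion. The case of one level is close to [17].
2. Our lower bound starts from Label Cover, in the manner of Lund and Yannakakis [18]. Superimposing tests at many scales also appears in the hardness of unique coverage [19]. Amplifying a gap by nesting a construction inside itself appears in [20, 21].

## 3 Minimizing $E$ with Hierarchical Fusion

Scale $V$ so that its non-zero values lie in $[1,\Delta]$. Fix a depth $h\ge1$ and put
$$\lambda=\lceil2+\ln nk\rceil,\qquad s=\lceil(2\Delta)^{1/h}\rceil\ge2,\qquad R_t=\Delta/s^t\quad(0\le t\le h).$$
The algorithm builds a tree of label sets and computes one proposal at each node. The proposal at a node is a crossover of the proposals at its children. Unlike in [1], a linear program rather than a minimum cut decides which parent each observation follows.

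### 3.1 A Shallow Hierarchy and Its Linear Program

**Theorem 1 ([22, 23]).** *There is a constant $c_0$ with the following property. Given a metric $V$ on $k\ge2$ points and $R>0$, one can sample in polynomial time a partition into parts of diameter at most $R$ that separates any two points $a,b$ with probability at most $c_0(\log k)V(a,b)/R$.*

Let $\mathcal P_0=\{\mathcal M\}$. For $t=1,\dots,h$, let $\mathcal P_t$ be the common refinement of $\mathcal P_{t-1}$ and a partition sampled with $R=R_t$. Parts of $\mathcal P_t$ have diameter at most $R_t$. Since $R_h<1$, the parts of $\mathcal P_h$ are singletons. The parts form a tree of depth $h$, in which equal sets at different levels count as different nodes.

A fractional labeling assigns a distribution $x_i$ on $\mathcal M$ to each observation. Write $x_i(C)=\sum_{m\in C}x_i(m)$ and
$$\delta_t(i,j)=\sum_{C\in\mathcal P_t}|x_i(C)-x_j(C)|.$$
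For a cost threshold $\Lambda$, consider the linear program
$$\begin{aligned}\text{(LP}_\Lambda)\quad\text{minimize }&\sum_{i,m}D_i(m)x_i(m)+2\sum_{\{i,j\}\in\mathcal N}w_{ij}\sum_{t=1}^hR_{t-1}\delta_t(i,j)+\lambda^{2h-1}\sum_mL(m)y_m\\ \text{subject to }&\textstyle\sum_mx_i(m)=1,\qquad0\le x_i(m)\le y_m,\qquad y_m=0\ \text{ if }L(m)>\Lambda.\end{aligned}\tag{2}$$

### 3.2 Fusing the Proposals

Fix a solution $(x,y)$ of (2). The proposal $\boldsymbol l^C$ at node $C$ labels those observations $i$ with $x_i(C)>0$.

```
PROPOSE(C)
1  if C is a leaf {m} then return the constant labeling m
2  for each child C' of C do  l^{C'} := PROPOSE(C')
3  U := { i : x_i(C) > 0 }
4  while U is not empty do
5      draw a uniform child C' of C and a uniform θ in (0,1]
6      for each i in U with θ ≤ x_i(C')/x_i(C) do
7          l^C_i := l^{C'}_i  and remove i from U
8  return l^C
```

All draws are independent. We say that $i$ *accepts* a draw $(C',\theta)$ if $\theta\le x_i(C')/x_i(C)$. Let $\boldsymbol l$ be the proposal at the root, and say that $i$ *reaches* $C$ if $l_i\in C$. This event depends only on the draws at the proper ancestors of $C$.

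**Lemma 1.** *We have $\Pr[l_i=m]=x_i(m)$ and $\mathbb E\,V(l_i,l_j)\le2\sum_tR_{t-1}\delta_t(i,j)$.*

*Proof.* The first draw that $i$ accepts at $C$ names $C'$ with probability $x_i(C')/x_i(C)$. Multiplying along a path shows that $i$ reaches $C$ with probability $x_i(C)$.

Now let $C\in\mathcal P_{t-1}$, and suppose $a=x_i(C)\ge b=x_j(C)>0$. For each child $C'$ put $p_{C'}=x_i(C')/a$ and $q_{C'}=x_j(C')/b$. The first draw accepted by at least one of $i,j$ is accepted by exactly one of them with probability
$$\frac{\sum|p_{C'}-q_{C'}|}{\sum\max(p_{C'},q_{C'})}\le\sum|p_{C'}-q_{C'}|.$$
Both observations reach $C$ with probability at most $b$. So they reach $C$ and then go to different children with probability at most
$$b\sum_{C'}|p_{C'}-q_{C'}|\le(a-b)+\sum_{C'}|x_i(C')-x_j(C')|\le2\sum_{C'}|x_i(C')-x_j(C')|.$$
Summing over $C$, they first separate at level $t$ with probability at most $2\delta_t(i,j)$. In that event $V(l_i,l_j)\le R_{t-1}$. □

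The next lemma controls the label costs. A union bound over the observations would lose a factor of $n$. Instead, we find one event that must occur whichever observation ends up using the label.

**Lemma 2.** $\ \mathbb E\,E_L(\boldsymbol l)\le\lambda^{2h-1}\sum_mL(m)y_m+\Lambda$.

*Proof.* Consider a node $C$ with $b$ children, and let $Z$ be the number of draws made there. Each observation with $x_i(C)>0$ accepts a given draw with probability $1/b$. Hence $\Pr[Z>z]\le ne^{-z/b}$ for integers $z\ge0$, and
$$\mathbb EZ\le1+b(1+\ln n)\le b\lambda.\tag{3}$$
For a child $C'$, let $\theta(C')$ be the smallest threshold drawn together with $C'$, or $\infty$ if there is none. Whether a draw is made is independent of its value. So for $0\le z\le1$, the expected number of draws that name $C'$ with threshold at most $z$ is $(\mathbb EZ)z/b\le\lambda z$. It follows that $\theta(C')$ stochastically dominates $\zeta/\lambda$, where $\zeta$ is uniform on $[0,1]$.

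Fix a label $m$ with root-to-leaf path $C_0\supseteq C_1\supseteq\dots\supseteq C_h=\{m\}$. If $l_i=m$ for some $i$, then
$$\prod_{t=1}^h\theta(C_t)\le\prod_{t=1}^h\frac{x_i(C_t)}{x_i(C_{t-1})}=x_i(m)\le y_m.$$
The resulting inequality $\prod_t\theta(C_t)\le y_m$ does not mention $i$. Its factors are independent, because they come from different nodes. With $z=\lambda^hy_m$ and independent uniform variables $\zeta_t$, we get
$$\Pr[m\text{ is used}]\le\Pr[\zeta_1\cdots\zeta_h\le z].$$

Suppose $y_m\ge1/(nk)$. If $z<1$, then $\ln(1/z)\le\lambda-1$, and the last probability equals
$$z\sum_{\rho=0}^{h-1}\frac{(\ln(1/z))^\rho}{\rho!}\le z\big(1+\ln(1/z)\big)^{h-1}\le\lambda^{2h-1}y_m.$$
If $z\ge1$, the bound $\lambda^{2h-1}y_m$ holds trivially.

If instead $y_m<1/(nk)$, Lemma 1 gives $\Pr[m\text{ is used}]\le ny_m<1/k$. Only labels of cost at most $\Lambda$ can be used, so all such labels together contribute at most $\Lambda$. □

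### 3.3 The Guarantee

The complete algorithm samples the hierarchy once. For each $\Lambda\in\{L(m):m\in\mathcal M\}$ it solves (2) and calls PROPOSE at the root. It returns the labeling of lowest energy. By (3), its expected running time is polynomial in $h$ and the input size.

**Theorem 2.** *For every metric $V$, every $h\ge1$, and data costs of arbitrary sign, the output $\boldsymbol l$ satisfies*
$$\mathbb E\,E(\boldsymbol l)\le E_D(\boldsymbol l^*)+O\big(h\,\Delta^{1/h}\log k\big)\,E_V(\boldsymbol l^*)+\big(\lambda^{2h-1}+1\big)\,E_L(\boldsymbol l^*)$$
*for every labeling $\boldsymbol l^*$.*

*Proof.* Take $\Lambda$ to be the largest cost of a label used by $\boldsymbol l^*$, so that $\Lambda\le E_L(\boldsymbol l^*)$. Condition on the hierarchy. By Lemmas 1 and 2, the expected energy of this run is at most $\Lambda$ plus the optimum of (2).

The labeling $\boldsymbol l^*$ gives an integral feasible solution of (2). Its data term is $E_D(\boldsymbol l^*)$ and its label term is $\lambda^{2h-1}E_L(\boldsymbol l^*)$. It has $\delta_t(i,j)=2$ if $\mathcal P_t$ separates $l_i^*$ from $l_j^*$, and $\delta_t(i,j)=0$ otherwise. Averaging over the hierarchy with Theorem 1,
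$$\mathbb E\sum_{t=1}^hR_{t-1}\delta_t(i,j)\le2c_0(\log k)V(l_i^*,l_j^*)\sum_{t=1}^h\sum_{t'=1}^t\frac{R_{t-1}}{R_{t'}}\le4c_0hs(\log k)V(l_i^*,l_j^*).$$
The last step uses $R_{t-1}/R_{t'}=s^{1-(t-t')}$ and $s\ge2$. Finally, $s\le4\Delta^{1/h}$. □

**Corollary 1.** *For non-negative data costs and any metric, $E$ can be approximated in expected polynomial time with ratio $O\big(\lambda\exp(2\sqrt{\ln(2\Delta)\ln\lambda})\big)$. If $n\le k$ and $\Delta\ge\log k$, this ratio is $\exp\big(O(\sqrt{\log\Delta\,\log\log k})\big)$.*

*Proof.* Let $Q=\exp(\sqrt{\ln(2\Delta)\ln\lambda})$ and $h=\lceil\sqrt{\ln(2\Delta)/\ln\lambda}\,\rceil$. Then $\Delta^{1/h}\le Q$, $h\le Q$ and $\lambda^{2h-1}\le\lambda Q^2$. Also $\log k=O(\lambda)$, so both factors in Theorem 2 are $O(\lambda Q^2)$. For the second claim, $\lambda=O(\log k)$ and $\log\log k\le\sqrt{\log\Delta\,\log\log k}$. □

Any move that never increases the energy, such as α-expansion or optimal fusion with another proposal, can be applied to the output without losing these guarantees.

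## 4 Why Every Level Has a Price

We first build a two-level covering gadget with a gap between its good and bad cases. We then nest it $h$ times so that the gaps multiply, and finally enforce the nesting with a smoothness term.

Smoothness is a soft constraint, so a labeling can afford to violate a small part of it. The gadget must therefore keep its gap when some of its tests are ignored. Set cover has only a constant gap once half of its elements may be ignored. Our main gadget keeps a large one.

### 4.1 A Gadget with a Robust Gap

A *gadget* consists of

- a set of *slots*, partitioned into *clusters*;
- a list of $T\ge2$ *tests*;
- for each test $\tau$ and *side* $\xi\in\{0,1\}$, a set $A(\tau,\xi)$ of allowed slots;
- a positive integer *budget* $q$.

Its *size* $M$ is the larger of $T$ and the number of slots. A set $Y$ of slots *passes* $\tau$ if it contains a slot of $A(\tau,0)$ and a slot of $A(\tau,1)$ that lie in the same cluster.

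The gadget is *cheap* if some set of at most $q$ slots passes every test. For $g\ge1$ and $0<\eta<1$, it is *$(g,\eta)$-expensive* if every set that passes at least a $1-\eta$ fraction of the tests has at least $gq$ slots.

We use two published hardness results.

**Theorem 3 ([9]).** *Given an integer $q$ and a set cover instance with $T$ elements and $T^{O(1)}$ sets, it is NP-hard to distinguish whether the optimum is at most $q$ or at least $\frac12q\ln T$.*

**Theorem 4 ([24, 25]; see [8] for the regular form).** *Given a 3SAT formula of size $N$ and an integer $\rho\ge1$, one can construct in time $N^{O(\rho)}$ a biregular bipartite graph on $U\cup W$, alphabets $\Sigma_U,\Sigma_W$ of size $2^{O(\rho)}$, and a map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge $e$, with the following property. Say that an assignment $f$ of letters satisfies $e=(u,v)$ if $\pi_e(f(u))=f(v)$. If the formula is satisfiable, some assignment satisfies all edges. Otherwise no assignment satisfies more than a $2^{-\rho}$ fraction.*

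We may assume $|U|=|W|=\nu$. To arrange this, replace each vertex of $U$ by $|W|$ copies and each vertex of $W$ by $|U|$ copies, and join copies as their originals were joined. Choosing one copy of each vertex at random shows that the best satisfiable fraction is unchanged.

**Lemma 3.** *Let $r=\lceil\log N\rceil\ge16$. From a 3SAT formula of size $N$ one can construct, in time $2^{O(r^2)}$, a gadget that is cheap if the formula is satisfiable and $(r/16,\,1/2)$-expensive otherwise.*

*Proof.* Apply Theorem 4 with $\rho=2r+2$, and identify $\Sigma_W$ with a subset of $\mathbb F_2^{r'}$, where $r'=O(r)$.

The clusters are indexed by $c\in\mathbb F_2^r$. Cluster $c$ has one slot $(c,v,a)$ for each vertex $v\in U\cup W$ and each letter $a$ of its alphabet. The budget is $q=2\nu\,2^r$.

There is one test for each choice of a scale $p\in\{1,\dots,r\}$, an edge $e=(u,v)$, an offset $o\in\mathbb F_2^r$ and a matrix $B\in\mathbb F_2^{r\times r'}$. This gives $2^{O(r^2)}$ tests. Let $\Pi_p$ set all but the first $p$ coordinates to zero, and define $\phi(b)=o+\Pi_pBb$. The allowed slots are
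$$A(\tau,0)=\{(\phi(\pi_e(a)),u,a):a\in\Sigma_U\},\qquad A(\tau,1)=\{(\phi(b),v,b):b\in\Sigma_W\}.$$

If $f$ satisfies every edge, the $q$ slots $(c,v,f(v))$ pass every test. Indeed, the test for $e=(u,v)$ is passed in cluster $\phi(f(v))$.

Now suppose the formula is unsatisfiable, and let $Y$ be any set of slots. Let $Y_{c,v}$ be the set of letters $a$ with $(c,v,a)\in Y$. For a cluster $c$ and an edge $e=(u,v)$, put
$$X_{c,e}=|Y_{c,u}|\,|Y_{c,v}|,\qquad K_{c,e}=\big|\{(a,b)\in Y_{c,u}\times Y_{c,v}:\pi_e(a)=b\}\big|.$$

Fix $p$, $e$ and $c$, and choose $o$ and $B$ uniformly. We use three facts.

- For each $b$, we have $\Pr[\phi(b)=c]=2^{-r}$.
- For $b\ne b'$, we have $\Pr[\phi(b)=\phi(b')=c]=2^{-r-p}$.
- The image of $\phi$ lies in $o+\operatorname{im}\Pi_p$, which contains $c$ with probability $2^{p-r}$.

So $Y$ passes the test in cluster $c$ with probability at most
$$2^{-r}\min\{2^p,\ K_{c,e}+2^{-p}X_{c,e}\}\le2^{-r}\Big(\min\{2^p,\,2^{-p}X_{c,e}\}+K_{c,e}\,[X_{c,e}\le4^r]\Big).\tag{4}$$
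The indicator is justified because, when $X_{c,e}>4^r$, the minimum on the right already equals $2^p$.

Summing (4) over $c$ turns the factor $2^{-r}$ into an average over $c$. We now bound the two terms, averaged over $c$, $e$ and $p$.

For the second term, fix $c$ and give each vertex $v$ a uniformly random letter of $Y_{c,v}$, or an arbitrary letter if that set is empty. When $X_{c,e}>0$, edge $e$ is satisfied with probability $K_{c,e}/X_{c,e}$. Theorem 4 therefore gives
$$\mathbb E_e\big[K_{c,e}\,[X_{c,e}\le4^r]\big]\le4^r\,2^{-\rho}=\tfrac14.$$

For the first term, split the sum over $p$ at $2^p=\sqrt{X_{c,e}}$. Both parts are geometric, so
$$\sum_{p=1}^r\min\{2^p,\,2^{-p}X_{c,e}\}\le4\sqrt{X_{c,e}}\le2\big(|Y_{c,u}|+|Y_{c,v}|\big).$$
By regularity, $|Y_{c,u}|+|Y_{c,v}|$ has average $|Y|/(\nu2^r)=2|Y|/q$ over $c$ and $e$.

Thus $Y$ passes at most a fraction $4|Y|/(rq)+1/4$ of the tests. To pass half of them it needs $|Y|\ge rq/16$. □

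In words, when its letters are inconsistent, a cluster is cost-effective at only a few of the $r$ scales. A consistent assignment serves all scales at once.

### 4.2 Nesting the Gadget

Fix a gadget and a depth $h\ge1$. Number its slots, and separately its clusters, by integers in $\{0,\dots,M-1\}$.

The observations are the sequences $(\tau_1,\xi_1,\dots,\tau_h,\xi_h)$ of tests and sides, so $n=(2T)^h$. A *block of depth $d$* is the set of observations with given first $d$ coordinates. Let $n_d$ be the number of such blocks. They all have the same size, and $n_{d+1}\le Mn_d$.

A *word* is a sequence of $2h$ digits $(c_1,z_1,\dots,c_h,z_h)$, in which $z_t$ is a slot and $c_t$ is its cluster. It is *allowed* at an observation if $z_t\in A(\tau_t,\xi_t)$ for every $t$.

Given a labeling by words, call a set $J$ of observations *coherent* if, for every $d$, any two members of $J$ in the same block of depth $d$ have words with the same first $d$ digits.

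**Lemma 4.** *(a) If the gadget is cheap, some labeling by allowed words makes $\mathcal I$ coherent and uses at most $q^h$ words.*

*(b) Suppose the gadget is $(g,\eta)$-expensive. If a labeling by allowed words has a coherent set $J$ with $|\mathcal I\setminus J|<(\eta/2)^hn$, then it uses at least $(gq)^h$ words.*

*Proof.* (a) Take a set of at most $q$ slots that passes every test. For each $\tau$, fix slots $z(\tau,0)$ and $z(\tau,1)$ in this set that witness the pass. They lie in a common cluster $c(\tau)$. Label each observation by $c_t=c(\tau_t)$ and $z_t=z(\tau_t,\xi_t)$.

(b) A block of depth $2h$ is a single observation. Call it *good* if it belongs to $J$. A block $\mathcal B$ of depth $2t<2h$ has sub-blocks $(\mathcal B,\tau,\xi)$ of depth $2t+2$. Call $\mathcal B$ good if, for at least a $1-\eta$ fraction of the tests $\tau$, both $(\mathcal B,\tau,0)$ and $(\mathcal B,\tau,1)$ are good. Every good block meets $J$.

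Let $\beta_t$ be the fraction of blocks of depth $2t$ that are bad. In a bad block, more than an $\eta/2$ fraction of the sub-blocks are bad, so $\beta_t\le(2/\eta)\beta_{t+1}$. Therefore $\beta_0\le(2/\eta)^h\beta_h<1$, and the block $\mathcal I$ is good.

We show by downward induction on $t$ that the members of $J$ in a good block $\mathcal B$ of depth $2t$ use at least $(gq)^{h-t}$ words. This is clear for $t=h$, so let $t<h$.

By coherence, the members of $J$ in a good sub-block $(\mathcal B,\tau,\xi)$ share their digit $z_{t+1}$. Call it $z(\tau,\xi)$, and note that it belongs to $A(\tau,\xi)$. If both sub-blocks of $\tau$ are good, coherence at depth $2t+1$ puts $z(\tau,0)$ and $z(\tau,1)$ in the same cluster. The slots $z(\tau,\xi)$ of the good sub-blocks therefore pass at least a $1-\eta$ fraction of the tests, so at least $gq$ of them are distinct.

Choose one good sub-block for each distinct slot. These sub-blocks use disjoint sets of words, and each uses at least $(gq)^{h-t-1}$. □

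### 4.3 Enforcing Coherence by Smoothness

**Lemma 5.** *Given a gadget of size $M$ and parameters $g,\eta,h$, let $\kappa=\lceil8h^2(2g/\eta)^h\rceil$. One can construct an instance of* (1) *of each of the following two kinds:*

*(a) $\mathcal N$ is a chain, and $V(a,b)=|a-b|$ on $k=(\kappa M^2)^{2h}$ consecutive integers;*

*(b) $V$ is an ultrametric on at most $M^h$ labels, with non-zero values in $[1,\kappa^{2h}]$.*

*Both instances have $n\le(2M)^h$, $D_i\ge0$ and $L\equiv1$, and the construction takes time polynomial in their size. If the gadget is cheap, then $\min E\le2q^h$. If it is $(g,\eta)$-expensive, then $\min E\ge(gq)^h$.*

*Proof.* Put $F=(gq)^h$ and $\omega=4h(2/\eta)^hF$, so that $2h\omega/\kappa\le q^h$. Let $D_i(m)=0$ if $m$ represents a word allowed at $i$, and $D_i(m)=F$ otherwise. We define the smoothness term so that labelings by words have two properties.

1. If $\mathcal I$ is coherent, then $E_V\le2h\omega/\kappa$.
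2. There is always a coherent set that omits at most a $4hE_V/\omega$ fraction of the observations.

These properties suffice. In the cheap case, Lemma 4(a) and property 1 give energy at most $q^h+q^h$. In the expensive case, suppose some labeling has energy below $F$. It then uses only allowed words and has $E_V<F$. By property 2, it has a coherent set that omits less than an $(\eta/2)^h$ fraction. Lemma 4(b) now gives $E_L\ge F$, a contradiction.

*Construction (a).* Let $P=\kappa M^2$ and $u_d=P^{2h-d}$. Represent a word by the integer in $\{0,\dots,P^{2h}-1\}$ that has these digits in base $P$, most significant first.

Two words with the same first $d$ digits are at distance at most
$$u_d\,\frac{M-1}{P-1}\le\frac{u_d}{\kappa M}.$$
It follows that two words that differ somewhere in their first $d$ digits are at distance at least $u_d/2$.

Order the observations lexicographically, so that every block is an interval. Join consecutive observations. An edge has *level* $d$ if its ends share exactly their first $d$ coordinates. Give it weight $\omega/(n_du_d)$ if $d\ge1$, and weight 0 if $d=0$.

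There are at most $n_{d+1}\le Mn_d$ edges of level $d$. In a coherent labeling they cost at most
$$Mn_d\cdot\frac{\omega}{n_du_d}\cdot\frac{u_d}{\kappa M}=\frac\omega\kappa$$
in total. Summing over $d$ proves property 1.

For $1\le d<2h$, call a block of depth $d$ *split* if its words do not all share their first $d$ digits. A split block contains an edge, of some level $d'\ge d$, whose two words differ in their first $d$ digits. That edge costs at least
$$\frac{\omega}{n_{d'}u_{d'}}\cdot\frac{u_d}2=\frac{\omega P^{d'-d}}{2n_{d'}}\ge\frac{\omega}{2n_d},$$
because $n_{d'}\le M^{d'-d}n_d$ and $P\ge M$. Different blocks of depth $d$ contain different edges, so at most a $2E_V/\omega$ fraction of them are split. The observations that lie in no split block form a coherent set. Summing over $d$ proves property 2.

*Construction (b).* The labels are the words. Let $u_d=\kappa^{2h-d}$, and set $V(a,b)=u_d$ when $a$ and $b$ first differ at digit $d$. This is an ultrametric.

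Let $\mu_d$ be the distribution of two independent uniform members of a uniformly chosen block of depth $d$. Choose the weights $w_{ij}$ so that
$$E_V(\boldsymbol l)=\sum_{d=1}^{2h-1}\frac{\omega}{u_d}\ \mathbb E_{(i,j)\sim\mu_d}V(l_i,l_j).$$
In a coherent labeling, each expectation is at most $u_d/\kappa$. This proves property 1.

For any labeling, a pair drawn from $\mu_d$ disagrees in its first $d$ digits with probability at most $E_V/\omega$. In each block of depth $d$, fix a most frequent $d$-digit prefix and discard the observations with a different prefix. Every probability vector $(p_a)$ satisfies $1-\max_ap_a\le1-\sum_ap_a^2$, so we discard at most an $E_V/\omega$ fraction at each depth. The observations that are never discarded form a coherent set, which proves property 2. □

### 4.4 The Lower Bounds

Lemma 5 produces a gap of $g^h/2$. By Markov's inequality, a randomized algorithm with ratio below $g^h/8$ distinguishes the two cases: on a cheap gadget it finds energy below $(gq)^h$ with probability at least $3/4$, and on an expensive gadget it never does.

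We write (H) for the assumption that NP is not contained in $\mathrm{BPTIME}(2^{(\log N)^{O(1)}})$.

**Theorem 5.** *Consider instances of* (1) *in which $\mathcal N$ is a weighted chain, $V(a,b)=|a-b|$ on $k$ consecutive integers, $L\equiv1$, $D_i\ge0$ and $n\le k$.*

*(a) Under* (H)*, there is a constant $c>0$ such that no randomized polynomial-time algorithm has ratio $\exp(c\sqrt{\log k\,\log\log k})$.*

*(b) For every constant $a$, approximating $E$ within $(\log k)^a$ is NP-hard.*

*Proof.* (a) Use the gadget of Lemma 3, which has $\log M=O(r^2)$, $g=r/16$ and $\eta=1/2$. Apply Lemma 5(a) with $h=r^2$. Then $\log\kappa=O(r^2\log r)$, so
$$\log k=2h\log(\kappa M^2)=O(r^4\log r).$$
Also $n\le(2M)^h\le k$. Since $r=\lceil\log N\rceil$, the reduction takes quasi-polynomial time.

We have $\sqrt{\log k\,\log\log k}=O(r^2\log r)$, while $\ln(g^h/8)=\Omega(r^2\log r)$. For small enough $c$, an algorithm with the stated ratio would therefore decide 3SAT in randomized quasi-polynomial time.

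(b) Regard an instance from Theorem 3 as a gadget with a single cluster. Its slots are the sets and its tests are the elements. Both sides of a test allow the sets that contain the element. Passing a $1-1/(2T)$ fraction of the tests means passing all of them. So it is NP-hard to distinguish cheap gadgets from $(\lfloor\frac12\ln T\rfloor,\,1/(2T))$-expensive ones.

Apply Lemma 5(a) with a fixed integer $h>a$. Then $k=T^{O(h^2)}$, so the reduction is polynomial. The gap is $\Omega((\log k)^h)$, with a constant depending on $h$, and this exceeds $(\log k)^a$ for large $T$. □

Corollary 1 matches part (a) up to the value of $c$, even for arbitrary neighbourhood graphs and label costs. The last theorem gives the same match across the range of aspect ratios.

**Theorem 6.** *Assume* (H) *and fix $0<\varepsilon\le1$. Let $\Delta(k)$ be an integer function, computable in time polynomial in $k$, with*
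$$\log k\le\Delta(k)\le2^{(\log k)^{2-\varepsilon}}$$
*for large $k$. Consider instances of* (1) *with $D_i\ge0$, $n\le k$ and aspect ratio at most $\Delta(k)$. The best ratio achievable in randomized polynomial time is*
$$\exp\Big(\Theta\big(\sqrt{\log\Delta(k)\,\log\log k}\big)\Big).$$
*The constant in the lower bound depends only on $\varepsilon$. The lower bound holds even when $V$ is an ultrametric and $L\equiv1$.*

*Proof.* The upper bound is Corollary 1. For the lower bound, take the gadget of Lemma 3 and put
$$a=\lceil6/\varepsilon\rceil,\qquad k=2^{r^a},\qquad\Delta=\Delta(k),\qquad h=\Big\lfloor\tfrac12\sqrt{\log\Delta/\log r}\Big\rfloor.$$
Since $\Delta\ge r^a\ge r^6$, we have $h\ge1$, and hence $h\ge\frac14\sqrt{\log\Delta/\log r}$.

Apply Lemma 5(b). Here $\kappa=\lceil8h^2(r/4)^h\rceil\le r^{2h}$, so $\kappa^{2h}\le r^{4h^2}\le\Delta$. Moreover,
$$h\le\sqrt{\log\Delta}\le r^{a(1-\varepsilon/2)}\le r^{a-3}.$$
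The numbers of observations and of labels are thus at most $(2M)^h=2^{O(r^{a-1})}$, which is at most $k$ for large $r$.

Add dummy labels until there are exactly $k$. Give each one label cost 1 and data cost $(gq)^h$, and place it at distance $\kappa^{2h}$ from all other labels. The metric remains an ultrametric of aspect ratio at most $\Delta$, and both bounds of Lemma 5 still hold.

The reduction takes quasi-polynomial time. Since $\log\log k=a\log r$,
$$\ln(g^h/8)=\Omega(h\log r)=\Omega\big(\sqrt{\log\Delta\,\log r}\big)=\Omega\big(\sqrt{(\log\Delta\,\log\log k)/a}\big).\qquad\square$$

In particular, under (H), metrics of unrestricted aspect ratio admit no ratio $2^{(\log k)^{1-\varepsilon}}$ for any fixed $\varepsilon>0$. The dependence on $\Delta$ in Corollary 1 therefore cannot be removed.

## 5 Conclusion

Label costs and metric smoothness each admit a logarithmic approximation, but their combination is harder than either. Hierarchical fusion over a shallow tree achieves a subpolynomial ratio whenever the aspect ratio and the number of observations are polynomial in $k$. Under (H), no efficient algorithm improves on it by more than a constant in the exponent, in the ranges of Theorems 5 and 6.

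Several questions remain. The constants in our two exponents do not match. Our algorithm solves linear programs and we make no claim about its practical speed, so a version using only graph cuts would be valuable. The upper bound does not cover non-metric smoothness such as $(a-b)^2$. Finally, the hard instances use tabulated data costs and non-uniform edge weights, and particular geometric likelihoods may allow better ratios.
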